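# How Much Shrinkage Is Enough? Sharp Bounds on the Noise of the Adaptive Lasso in Time Series Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise the adaptive lasso can add to a coefficient estimate when every coefficient that it shrinks is exactly zero. We determine the worst case over all regressor correlations, up to constant factors, for every number $k$ of irrelevant regressors and every value $\lambda$ of the shrinkage parameter. With homoscedastic errors and $\lambda\ge1$, the error in a relevant coefficient is of order $1+\sqrt k\,\lambda^{-1/4}$ least squares standard errors. As a consequence, the shrinkage needed to justify least squares critical values for all designs is of order $k^2$ for relevant coefficients and $k^{2/3}$ for irrelevant ones. With any fixed degree of heteroscedasticity the second threshold becomes $k$, and the worst-case error in a relevant coefficient stays of order $\sqrt k$ however large $\lambda$ is. A regression on an aggregate and its components illustrates the effect.

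## 1 Introduction

Empirical work in economics and finance often starts from many candidate regressors, most of which are thought to be irrelevant. A standard tool in this situation is the adaptive lasso of Zou (2006), a weighted version of the lasso of Tibshirani (1996) and a close relative of the garrote of Breiman (1995). For a given model, its oracle property allows the shrinkage parameter to diverge arbitrarily slowly.

Audrino and Camponovo (2013) study this estimator in time series regressions with a fixed shrinkage parameter. They observe that in the limit only the zero coefficients are penalized, so that the penalty pulls toward the truth. They conclude that the quantiles of the estimation error are largest under no shrinkage, and they propose testing with least squares critical values. Their argument treats the limiting weights as constants. In fact the weights are random, and they depend on the same noise that the penalty is meant to remove.

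This raises a quantitative question. *How much noise can the adaptive lasso add when it shrinks toward the truth, and how much shrinkage rules this out for every design?*

We show that one quantity gives the answer. Let $k$ be the number of irrelevant regressors, $\lambda$ the standardized shrinkage parameter, and $\kappa$ the relative departure from the classical covariance formula. Put

$$\mathcal E=k\min\{\lambda,\ \lambda^{-1/2}+\kappa^2\}.\tag{1}$$

First, we prove that for every design the error exceeds the least squares benchmark by at most order $\sqrt{\mathcal E}$ standard errors. For an irrelevant coefficient the bound improves to $\min\{\sqrt{\mathcal E},(1+\mathcal E)/\lambda\}$. Second, we construct designs that attain both orders whenever they are large. There is no logarithmic gap.

Two lines of research are close to ours. Pötscher and Schneider (2009, 2010), for orthogonal regressors, and Amann and Schneider (2018), for general regressors, show that the adaptive lasso behaves badly when some coefficients are small but not zero. We hold the coefficients fixed and vary the design, so their mechanism is absent here. The best design-free bound we know follows from Lemma 1 of Amann and Schneider. In our setting it gives $\sqrt{k\lambda}$ standard errors. We show that this order is attained for $\lambda\le1$, but that for $\lambda>1$ and $\kappa=0$ it can be reduced by the factor $\lambda^{3/4}$. The second line is the high-dimensional theory, for instance van de Geer, Bühlmann and Zhou (2011). It uses eigenvalue conditions on the design, and we impose none.

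Our proof randomizes the weights and compares the estimator with a lasso whose weights are independent of the noise. Randomization is used for related purposes by Dwork et al. (2015) and Tian and Taylor (2018). We also borrow the use of Gaussian isoperimetry for penalized estimators from Bellec and Tsybakov (2017), a diffusion coupling from Khudiakova, Maas and Pedrotti (2024), and a selection bound in the style of Russo and Zou (2016).

Section 2 sets up the model. Section 3 states the upper and lower bounds, and Section 4 draws the consequences for inference. Section 5 gives an illustration and Section 6 concludes. The proofs are in the appendix.

## 2 Model and Notation

Consider the stationary regression
$$Y_t=\theta^{*\prime}Z_t+\epsilon_t,\qquad t=1,\dots,n,$$
where $Z_t\in\mathbb R^p$ may contain lags of $Y_t$. We assume that $n^{-1}\sum_t Z_tZ_t'\to_{pr}C$ and $n^{-1/2}\sum_t\epsilon_tZ_t\to_d W\sim N(0,\Omega)$, with $C$ positive definite. Let $A=\{i:\theta_i^*\ne0\}$ be the active set and let $k=p-|A|\ge1$. For some $\sigma^2>0$ and $\kappa\in[0,1/2]$, suppose that

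$$(1-\kappa)\sigma^2C\preceq\Omega\preceq(1+\kappa)\sigma^2C.\tag{2}$$

Conditionally homoscedastic martingale difference errors give $\kappa=0$. Positive values allow for heteroscedasticity or serial correlation. We write $\mathcal M(k,\kappa)$ for the class of all triples $(C,\Omega,A)$, in any dimension $p$, that satisfy (2) and have $k$ inactive coefficients. Every such triple arises from a regression with iid observations.

Let $\hat\theta_{LS}$ be the least squares estimator. For fixed $\lambda>0$, the adaptive lasso is
$$\hat\theta_{AL,\lambda}=\arg\min_\theta\ \sum_{t=1}^n(Y_t-\theta'Z_t)^2+2\sigma^2\lambda\sum_{j=1}^p\frac{|\theta_j|}{|\hat\theta_{LS,j}|}.$$
With orthogonal regressors and $\kappa=0$, it keeps the variables whose squared $t$-statistic exceeds $\lambda$.

The least squares limit is $U_0=C^{-1}W\sim N(0,V)$, where $V=C^{-1}\Omega C^{-1}$. We put $s_i=\sqrt{V_{ii}}$. A standard argument in the manner of Knight and Fu (2000), recalled in the appendix, gives

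$$\sqrt n(\hat\theta_{AL,\lambda}-\theta^*)\to_d U_\lambda=\arg\min_u\Big\{-2u'W+u'Cu+2\sigma^2\lambda\sum_{j\notin A}\frac{|u_j|}{|U_{0,j}|}\Big\}.\tag{3}$$

We denote the standard normal density and distribution function by $\phi$ and $\Phi$, and we put $\bar\Phi=1-\Phi$.

## 3 Worst-Case Properties of the Adaptive Lasso

The first theorem holds however collinear the regressors are. Recall $\mathcal E$ from (1).

**Theorem 3.1.** *There is a universal constant $K$ such that, for every $\lambda>0$ and every model in $\mathcal M(k,\kappa)$:*

*(I) Linear combinations. For all $a\ne0$ and $t,r>0$,*
$$P\Big(|a'U_\lambda|>(t+r)\sqrt{a'Va}\Big)\le2\bar\Phi(t)+\frac{K\mathcal E}{r^2}.$$

*(II) Inactive coefficients. For all $i\notin A$,*
$$E\left|\frac{U_{\lambda,i}}{U_{0,i}}\right|\le K\,\frac{1+\mathcal E}{\lambda}.$$

The second theorem shows that these orders are attained, with probability as close to one as desired.

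**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that, whenever $\mathcal E\ge K_\varepsilon$:*

*(I) Active coefficients. Some model in $\mathcal M(k,\kappa)$ with $A=\{i\}$ satisfies*
$$P\big(|U_{\lambda,i}|\ge s_i\sqrt{\mathcal E}/K_\varepsilon\big)\ge1-\varepsilon.$$

*(II) Inactive coefficients. Some model in $\mathcal M(k,\kappa)$ with $A=\emptyset$ satisfies, for some $i$,*
$$P\big(|U_{\lambda,i}|\ge s_i\min\{\sqrt{\mathcal E},\mathcal E/\lambda\}/K_\varepsilon\big)\ge1-\varepsilon.$$

When $\kappa=0$, the amplification is entirely due to estimating the weights from the same sample. Independent weights produce none, by Lemma A.1(a).

The term $\lambda^{-1/2}$ in (1) comes from a trade-off. Blurring the weights by a relative amount $\delta$ changes the criterion by about $k\delta$. Conditioning on the blurred weights tilts the noise by a fraction $1/(\lambda\delta)$ of the penalty, which changes the criterion by about $k/(\lambda\delta)$. The two costs balance at $\delta=\lambda^{-1/2}$. For the lower bound we build many pairs of collinear regressors that each realize this cost, and we channel their combined effect into one coefficient.

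The theorems also apply in finite samples with nonstochastic regressors and Gaussian errors. Take $C=n^{-1}\sum_t Z_tZ_t'$ and $W=n^{-1/2}\sum_t\epsilon_tZ_t$. Then (3) is an identity if $\theta^*=0$. For general $\theta^*$, the two sides differ, in any linear combination, by at most $2\lambda\sum_{j\in A}1/|t_j|$ standard errors, where $t_j=\sqrt n\,\hat\theta_{LS,j}/s_j$.

## 4 Inference with the Adaptive Lasso

Let $c_{\lambda,i,1-\alpha}$ be the $1-\alpha$ quantile of $|U_{\lambda,i}|$. Inequality (5) of Audrino and Camponovo (2013) asserts that $c_{\lambda,i,1-\alpha}/c_{0,i,1-\alpha}\le1$. Let $R_{\rm act}$ and $R_{\rm inact}$ be the suprema of this ratio over $\mathcal M(k,\kappa)$ and over $i\in A$ and $i\notin A$, respectively.

**Corollary 4.1.** *For every $\alpha\in(0,1)$, with constants depending only on $\alpha$,*
$$R_{\rm act}\asymp1+\sqrt{\mathcal E},\qquad 1+R_{\rm inact}\asymp1+\min\{\sqrt{\mathcal E},\mathcal E/\lambda\}.$$

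For $\kappa=0$ the second formula reads
$$1+R_{\rm inact}\asymp1+\min\big\{\sqrt{k\lambda},\ \sqrt k\,\lambda^{-1/4},\ k\lambda^{-3/2}\big\}.$$
Thus the worst-case quantile rises to order $\sqrt k$ at $\lambda\asymp1$, declines slowly until $\lambda\asymp k^{2/5}$, and returns to the least squares order only at $\lambda\asymp k^{2/3}$. A penalty of order $\log k$, which suffices for orthogonal regressors, gains only the factor $(\log k)^{1/4}$.

Now consider the test that rejects $\theta_i^*=\theta^*_{0i}$ when $\sqrt n\,|\hat\theta_{AL,\lambda,i}-\theta^*_{0i}|>c_{0,i,1-\alpha}$. Its limiting null rejection probability is $P(|U_{\lambda,i}|>c_{0,i,1-\alpha})$. Let $\alpha_{\rm act}$ and $\alpha_{\rm inact}$ be the corresponding suprema.

**Corollary 4.2.** *Along any sequence $(k,\lambda,\kappa)$ with $\lambda\ge1$:*

*(I) $\alpha_{\rm act}\to\alpha$ if $\mathcal E\to0$, and $\alpha_{\rm act}\to1$ if $\mathcal E\to\infty$.*

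*(II) $\alpha_{\rm inact}\to0$ if $\mathcal E/\lambda\to0$, and $\alpha_{\rm inact}\to1$ if $\mathcal E/\lambda\to\infty$.*

As $k\to\infty$, the critical order of $\lambda$ is therefore as follows.

| | $\kappa=0$ | fixed $\kappa>0$ |
|---|---|---|
| Inactive coefficient | $k^{2/3}$ | $k$ |
| Active coefficient | $k^2$ | no $\lambda\ge1$ suffices |

The positive statements are uniform over designs at fixed coefficients. They do not cover coefficients that drift to zero with $n$.

## 5 Illustration

The designs behind Theorem 3.2 are built for the purpose, but the order $\sqrt k$ also appears in a familiar specification. Let $X_{1,t},\dots,X_{2m,t}$, $\eta_{0,t}$, $\eta_{*,t}$ and $\epsilon_t$ be independent standard Gaussian white noises, and fix $\omega>1$. The regressors are the $2m$ components $X_{j,t}$, an aggregate of them, and a variable of interest:
$$X_{0,t}=\sum_{j\le m}X_{j,t}+\omega\sum_{j>m}X_{j,t}+\eta_{0,t},\qquad X_{*,t}=\frac1{\sqrt m}\sum_{j\le m}X_{j,t}+\eta_{*,t}.$$
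All coefficients are zero, except possibly that of $X_{*,t}$. Here $\sigma=1$ and $\kappa=0$. The other regressors explain only half the variance of $X_{*,t}$, and $U_{0,*}\sim N(0,1)$.

**Theorem 5.1.** *For all fixed $\lambda>0$ and $\omega>1$, we have $U_{\lambda,*}/\sqrt m\to_d B$ as $m\to\infty$, where $P(B=0)=0$.*

The test therefore rejects a true null hypothesis with probability tending to one. For a finite sample reading, take nonstochastic regressors with the same Gram matrix, let the response be pure Gaussian noise, and let $p/n\to\tau\in(0,1]$. Least squares estimates the coefficient of interest at rate $\sqrt n$. The adaptive lasso estimate converges in distribution to $\sqrt{\tau/2}\,B$, so it is inconsistent.

## 6 Conclusions

We determined how much noise the adaptive lasso can add when it shrinks only zero coefficients. The answer is sharp up to constants in the number of irrelevant regressors, the shrinkage parameter and the degree of heteroscedasticity. Guarantees that hold for all designs require shrinkage that is polynomial in the number of irrelevant regressors. For relevant coefficients they also require nearly homoscedastic errors. We have not optimized the constants, and we have not treated data-driven shrinkage parameters or other preliminary estimators.

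## Appendix: Proofs of the Theorems

Throughout, $|\cdot|$ is the Euclidean norm and $K$ denotes universal constants. We use three standard facts.

**(F1)** Let $\xi$ be a standard normal vector, $F$ a 1-Lipschitz function and $t\ge0$. Then $P(F(\xi)>EF(\xi)+t)\le e^{-t^2/2}$. If $F$ is odd, it has median zero, and isoperimetry gives $P(|F(\xi)|>t)\le2\bar\Phi(t)$. See Ledoux (2001).

**(F2)** For a proper closed convex function $f$, let $\mathrm{prox}_f(g)$ and $\mathrm{env}_f(g)$ be the minimizer and the minimum of $\frac12|x-g|^2+f(x)$. Then $\mathrm{prox}_f$ is monotone and 1-Lipschitz, and $\nabla\mathrm{env}_f(g)=g-\mathrm{prox}_f(g)$. The criterion at $x$ exceeds its minimum by at least $\frac12|x-\mathrm{prox}_f(g)|^2$. Adding an $L$-Lipschitz convex function moves the minimizer by at most $L$.

**(F3)** If a probability measure $\mu$ has density proportional to $e^{-|x|^2/2-H(x)}$ with $H$ convex, then $W_2^2(\cdot,\mu)\le2\,\mathrm{KL}(\cdot\,\|\,\mu)$, where $W_2$ is the quadratic Wasserstein distance. See Talagrand (1996) and Otto and Villani (2000).

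**Proof of (3).** Let $C_n$ and $W_n$ be the sample versions of $C$ and $W$. The scaled error minimizes
$$-2u'W_n+u'C_nu+2\sigma^2\lambda\sum_j\frac{|u_j+\sqrt n\theta_j^*|}{|(C_n^{-1}W_n)_j+\sqrt n\theta_j^*|}.$$
The terms with $j\in A$ have Lipschitz constants $o_p(1)$, so deleting them moves the minimizer by $o_p(1)$. The remaining minimizer is continuous in $(C_n,W_n)$ wherever $C_n$ is positive definite and the denominators are nonzero. The continuous mapping theorem gives (3). ∎

**Standardization.** Put $x=C^{1/2}u/\sigma$ and $G=C^{-1/2}W/\sigma$, and let $v_j$ be the $j$-th column of $C^{-1/2}$. Number the inactive coefficients $1,\dots,k$. Then $G\sim N(0,\Sigma)$ with $\|\Sigma-I\|\le\kappa$, and $U_{\lambda,j}=\sigma v_j'T$, where

$$T=\arg\min_x\Big\{\tfrac12|x-G|^2+\lambda\sum_{j=1}^k\frac{|v_j'x|}{|v_j'G|}\Big\}.\tag{4}$$

The lengths of the $v_j$ do not affect $T$. If a subspace contains $v_1,\dots,v_k$, the projection of $T$ onto it solves (4) with $G$ replaced by its projection. The finite sample remark in Section 3 follows from the last statement of (F2) in these coordinates.

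Conversely, any linearly independent $v_1,\dots,v_p$ and any such $G$ define a model in $\mathcal M(k,\kappa)$: project onto their span and set $C^{-1}=(v_i'v_j)$, $U_{0,j}=\sigma v_j'G$ and $W=CU_0$. To realize a model with iid data, draw $Z_t$ uniformly from the vectors $\pm\sqrt p\,C^{1/2}o_j$, where the $o_j$ are orthonormal eigenvectors of $C^{-1/2}\Omega C^{-1/2}$. Given $Z_t$, let $\epsilon_t$ be centered normal with variance equal to the corresponding eigenvalue.

The first lemma collects consequences of (F1) for nonrandom penalties.

**Lemma A.1.** *Let $\xi$ be standard normal and let $f$ be even, closed and convex, with $f(0)=0$.*

*(a) For every unit vector $a$ and $t\ge 0$, $P(|a'\mathrm{prox}_f(\xi)|>t)\le2\bar\Phi(t)$.*

*(b) Let $f_L$ equal $f$ on a subspace $L$ of codimension at most $r$, and $+\infty$ elsewhere. Then $D=\mathrm{env}_{f_L}-\mathrm{env}_f$ satisfies $ED(\xi)\le r/2$ and $Ee^{D(\xi)/4}\le e^r$.*

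*Proof.* Part (a) holds because $a'\mathrm{prox}_f$ is odd and 1-Lipschitz.

For (b), (F2) gives $|\nabla D|=|\mathrm{prox}_f-\mathrm{prox}_{f_L}|\le\sqrt{2D}$, so $\sqrt{2D}$ is 1-Lipschitz. If $L=v^\perp$, then $D$ is even and vanishes wherever $v'\mathrm{prox}_f=0$. Hence $\mathrm{sign}(v'\mathrm{prox}_f)\sqrt{2D}$ is odd and 1-Lipschitz, and (F1) gives $2ED\le1$. Imposing $r$ constraints one at a time gives $2ED\le r$.

By (F1), the variable $X=(\sqrt{2D}-\sqrt r)_+$ satisfies $P(X>t)\le e^{-t^2/2}$, so $Ee^{X^2/4}\le2$. Since $D\le r+X^2$, we get $Ee^{D/4}\le2e^{r/4}\le e^r$ for $r\ge1$. For $r=0$ we have $D=0$. ∎

The second lemma separates the noise from a blurred version of the weights.

**Lemma A.2.** *Let $G\sim N(0,\Sigma)$ in $\mathbb R^d$ with $\|\Sigma-I\|\le\kappa\le1/2$, let $v_1,\dots,v_k$ be unit vectors, and let $\nu\ge4$. Let $S_1,\dots,S_k$ be iid and independent of $G$, with density proportional to $s^{-1}e^{-\nu|s-1|}$ on $[4/5,6/5]$. Put $R_j=v_j'G/S_j$. On an enlarged probability space,*
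$$G=\xi+\zeta+e,$$
*where $\xi\sim N(0,I)$ is independent of $R=(R_1,\dots,R_k)$, and*
$$|\zeta'x|\le\nu\sum_j\frac{|v_j'x|}{|R_j|}\ \text{ for all }x,\qquad E|e|^2\le K\Big(\frac k\nu+d\kappa^2\Big).$$

*Proof.* The normalizing constant $N_\nu=\int_{4/5}^{6/5}s^{-1}e^{-\nu|s-1|}ds$ is at least $1/(2\nu)$. Given $v_j'G=z$, the density of $R_j$ is
$$q(r|z)=\frac{e^{-\nu|z/r-1|}}{N_\nu|r|}\,1\{|z/r-1|\le1/5\}.$$
Define $\tilde q$ by replacing the indicator with $\exp(-|\log|r||/\nu)$. Integrating separately on and off the support of $q$ gives
$$\int\tilde q(r|z)\,dr\le1+2\nu e^{-\nu/5}\cdot4\nu\le1+K/\nu.$$

Let $P$ be the law of $(G,R)$. Let $\tilde P$ be the probability measure with density proportional to $e^{-|g|^2/2}\prod_j\tilde q(r_j|v_j'g)$. Then
$$\mathrm{KL}(P\|\tilde P)\le\mathrm{KL}\big(N(0,\Sigma)\|N(0,I)\big)+\frac1\nu\sum_jE\big|\log|R_j|\big|+k\log(1+K/\nu)\le\frac{d\kappa^2}2+\frac{Kk}\nu.$$
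Under $\tilde P$, the conditional law $\mu_r$ of $g$ given $r$ has density proportional to $e^{-|g|^2/2-H_r(g)}$, where
$$H_r(g)=\nu\sum_j|v_j'g/r_j-1|$$
is convex. Apply (F3) conditionally on $R$, choosing the optimal couplings measurably (Villani, 2009, Corollary 5.22). By the chain rule for relative entropy, we obtain $G^\circ$ with conditional law $\mu_R$ such that $e=G-G^\circ$ satisfies $E|e|^2\le2\,\mathrm{KL}(P\|\tilde P)$.

It remains to decompose $G^\circ$. Smooth $H_r$ by replacing each absolute value $|y|$ with $(y^2+h)^{1/2}$. The gradient of the smoothed function $H^h_r$ is Lipschitz and lies in the symmetric convex set
$$\mathcal K_r=\Big\{\nu\sum_jb_jv_j/|r_j|:\ |b_j|\le1\Big\}.$$
Given $R$, run the diffusions
$$dX_t=-\big(X_t+\nabla H^h_R(X_t)\big)dt+\sqrt2\,dB_t,\qquad d\Xi_t=-\Xi_t\,dt+\sqrt2\,dB_t$$
with the same Brownian motion, each started from its stationary law. Then
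$$X_t-\Xi_t=e^{-t}(X_0-\Xi_0)-\int_0^te^{s-t}\nabla H^h_R(X_s)\,ds,$$
and the integral lies in $\mathcal K_R$.

Take subsequential weak limits of the tight family $(R,X_t,\Xi_t)$, first as $t\to\infty$ and then as $h\to0$. This gives a triple $(R,G^\circ,\xi)$ in which $(R,G^\circ)$ has the law above, $\xi$ is standard normal and independent of $R$, and $\zeta=G^\circ-\xi\in\mathcal K_R$. Gluing the two couplings along $(R,G^\circ)$ completes the proof. ∎

**Proof of Theorem 3.1.** We work with (4) and normalize the $v_j$ to unit length. In (I) we must compare $a'T$ with $s_a=\sqrt{a'\Sigma a}$ for a unit vector $a$. By projection we may assume that the dimension is $d\le k+1$.

Suppose first that $\lambda<16$, so that $\mathcal E\ge k\lambda/64$. Comparing $T$ with $x=G$ gives
$$\tfrac12|T-G|^2+\lambda\sum_j|v_j'T|/|v_j'G|\le k\lambda,$$
which implies both claims.

Now let $\lambda\ge16$, so that $\mathcal E=k(\lambda^{-1/2}+\kappa^2)$. Apply Lemma A.2 with $\nu=\sqrt\lambda$ and define
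$$\pi_j(x)=\frac{\lambda|v_j'x|}{|R_j|},\qquad Q(x)=\tfrac12|x-\xi|^2+\sum_j\pi_j(x).$$
Let $\tilde T$ minimize $Q$ and put $\Delta=Q(T)-Q(\tilde T)$, so that $|T-\tilde T|\le\sqrt{2\Delta}$. We claim that

$$E\Delta\le K\mathcal E.\tag{5}$$

Up to an additive constant, the criterion in (4) equals
$$Q(x)-e'x-\zeta'x+\sum_j(1/S_j-1)\pi_j(x),$$
and $|\zeta'x|\le\nu^{-1}\sum_j\pi_j(x)$. Put $\delta_j=\nu^{-1}+|1/S_j-1|$, which is at most $1/2$. Since $T$ minimizes this criterion,

$$\Delta\le|e|\sqrt{2\Delta}+\sum_j\delta_j\big(\pi_j(T)+\pi_j(\tilde T)\big).\tag{6}$$

For $J\subseteq\{1,\dots,k\}$, let $D_J$ be the variable $D(\xi)$ of Lemma A.1(b), with $f=\sum_{j\notin J}\pi_j$ and $L=\{x:v_j'x=0\text{ for }j\in J\}$. For every $x$,
$$Q(x)-\sum_{j\in J}\pi_j(x)\ge\mathrm{env}_f(\xi)=\min_LQ-D_J\ge Q(\tilde T)-D_J.$$
In particular,

$$\sum_{j\in J}\pi_j(T)\le\Delta+D_J,\qquad\sum_{j\in J}\pi_j(\tilde T)\le D_J.\tag{7}$$

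Apply (7) to $J_t=\{j:\delta_j>t\}$ and integrate over $t\in(0,1/2)$. This bounds the sum in (6) by $\Delta/2+2\int_0^{1/2}D_{J_t}dt$. Since $|e|\sqrt{2\Delta}\le\Delta/4+2|e|^2$, we obtain

$$\Delta\le8|e|^2+8\int_0^{1/2}D_{J_t}\,dt.\tag{8}$$

The set $J_t$ may depend on $\xi$, so we sum over all sets. Let $q_t=P(\delta_1>t)$, and assume $q_t>0$, since otherwise $D_{J_t}=0$. Lemma A.1(b), applied conditionally on $R$, gives
$$E\big[q_t^{|J_t|}e^{D_{J_t}/4}\big]\le\sum_Jq_t^{|J|}\,Ee^{D_J/4}\le(1+3q_t)^k.$$
By Jensen's inequality and $E|J_t|=kq_t$,
$$ED_{J_t}\le4kq_t\big(3+\log(1/q_t)\big)\le Kk\sqrt{q_t}.$$
Moreover, $P(|S_1-1|>s)\le5e^{-\nu s}$ and $|1/S_1-1|\le\frac54|S_1-1|$, so $q_t\le12e^{-4\nu t/5}$. The integral in (8) therefore has expectation at most $Kk/\nu$. Together with the bound on $E|e|^2$, this proves (5).

For (I), use $1/s_a\le(1-\kappa)^{-1/2}\le1+\kappa$ to write
$$|a'T|/s_a\le|a'\tilde T|+\Big(\kappa|a'\tilde T|+\tfrac32\sqrt{2\Delta}\Big).$$
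By Lemma A.1(a), applied conditionally on $R$, the first term exceeds $t$ with probability at most $2\bar\Phi(t)$. The bracket has second moment at most $K\mathcal E$, by (5) and $\kappa^2\le\mathcal E$. Markov's inequality gives (I).

For (II), (7) gives
$$\lambda\frac{|v_i'T|}{|v_i'G|}=\frac{\pi_i(T)}{S_i}\le\tfrac54\big(\Delta+D_{\{i\}}\big),$$
and $ED_{\{i\}}\le1/2$. ∎

**Proof of Theorem 3.2.** We first allow the penalized linear forms $v_j'x$ to be repeated and linearly dependent. Step 4 removes this freedom.

*Step 1: The design.* The coordinates are $x_0$, $x_*$ and $(x_i,y_i)$ for $i=1,\dots,m$. The corresponding coordinates $G_0$, $G_*$, $(G_i,H_i)$ of $G$ have unit variance. They are uncorrelated, except that $\mathrm{corr}(G_i,H_i)=\varrho$. We penalize:

- each of the $2m$ forms $x_0+\gamma x_i\pm\delta(y_i-\beta x_0)$, once;
- the form $x_0$, repeated $Mm$ times;
- the form $\ell=\sum_i(y_i-\beta x_0)-Fx_*$, repeated $Mm$ times;
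- in case (II) only, the form $x_*$, once.

The coefficient of interest is $x_*$. The integer $M$ and the number $F>0$ are chosen in Step 3. We use two settings, which involve a small constant $c\in(0,1)$ and two auxiliary numbers $t_0$ and $b$.

| | $\gamma$ | $\delta$ | $\beta$ | $\varrho$ | $t_0$ | $b$ |
|---|---|---|---|---|---|---|
| Setting 1 | $1/\lambda$ | $\lambda^{-1/2}$ | $1$ | $0$ | $c$ | $c\delta$ |
| Setting 2 | $1$ | $1/\lambda$ | $0$ | $c\kappa$ | $c\varrho$ | $c\varrho$ |

Put $e_m=mbt_0$. It equals $c^2m\lambda^{-1/2}$ in Setting 1 and $c^4m\kappa^2$ in Setting 2. Since $T$ is an odd function of $G$, we may condition on $G_0>0$.

*Step 2: Each pair is biased.* Given $G_0=g>0$, put $z_i^\pm=g+\gamma G_i\pm\delta(H_i-\beta g)$. Let $(x_i(t),y_i(t))$ minimize

$$\tfrac12(x-G_i)^2+\tfrac12(y-H_i+t)^2+\lambda\sum_\pm\frac{|\gamma x\pm\delta y|}{|z_i^\pm|}.\tag{9}$$

By (F2), $y_i(t)$ is nonincreasing and 1-Lipschitz in $t$. We claim that there are $c$, $\lambda_0\ge2$ and $e_0$, depending only on $\varepsilon$, such that in both settings

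$$P\Big(\sum_iy_i(t_0)\ge mb\ \Big|\ G_0>0\Big)\ge1-\varepsilon/4\quad\text{whenever }\lambda\ge\lambda_0,\ e_m\ge e_0.\tag{10}$$

*Setting 1.* Write $y=\delta\eta$, so that the penalty in (9) is $\sum_\pm|x\pm\eta|/|z_i^\pm|$. Comparing the minimizer with the origin gives, for $\lambda\ge1$,

$$\max\{|x|,|\eta|\}\le\tfrac14\big(2g+|G_i|+|H_i|\big)\big(G_i^2+(H_i-t)^2\big).\tag{11}$$

Fix $g,G_i,H_i,t$ and let $\lambda\to\infty$. Up to a constant, (9) converges locally uniformly to
$$\tfrac12(x-G_i)^2+(2/g)\max\{|x|,|\eta|\}.$$
Hence $x\to\bar x=\mathrm{sign}(G_i)(|G_i|-2/g)_+$ and $\limsup|\eta|\le|\bar x|$.

Suppose that $\bar x\neq0$ has sign $s$, and put $\tau=2/g^2$. We have $1/z_i^+-1/z_i^-=-\delta\tau(H_i-g)+o(\delta)$. On the interval $|\eta|<|x|$, the derivative of (9) in $\eta$ is therefore $-\delta(L_s+o(1))$, where
$$L_s=H_i-t+s\tau(H_i-g).$$
Thus $\eta\to|\bar x|\,\mathrm{sign}(L_s)$ whenever $L_s\ne0$. By (11) and dominated convergence, for $\tau\ne1$,
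$$E[\eta\mid G_0=g]\to\psi_1(g,t)=E(|G_i|-2/g)_+\cdot\left[\Phi\Big(\frac{\tau g-t}{|1-\tau|}\Big)-\Phi\Big(\frac{\tau g+t}{1+\tau}\Big)\right].$$
This limit is continuous in $t$. It is positive at $t=0$, because $|1-\tau|<1+\tau$.

For every sufficiently small $c$, we thus have $\psi_1(G_0,c)>2c$ outside an event of probability $\varepsilon/16$. For large $\lambda_0$ and each $\lambda\ge\lambda_0$, it follows that $E[y_i(c)\mid G_0]>2c\delta$ outside an event of probability $\varepsilon/8$. The $y_i(c)$ are iid given $G_0$, and $Ey_i(c)^2\le K\delta^2$ by (11). By Chebyshev's inequality, their average differs from its conditional mean by more than $c\delta$ with probability at most $K/(mc^2)\le K/e_m$. This proves (10).

*Setting 2.* Write $x=\delta\chi$, so that the penalty is $\sum_\pm|\chi\pm y|/|z_i^\pm|$. Comparison with the origin shows that $(\chi,y)$ stays bounded as $\lambda\to\infty$. At $t=0$ the limiting criterion is, up to a constant, $\frac12(y-H_i)^2+2\max\{|\chi|,|y|\}/|g+G_i|$. Hence
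$$y_i(0)\to\mathrm{sign}(H_i)\big(|H_i|-2/|g+G_i|\big)_+.$$
For every $\lambda$, the function $y_i(0)$ is odd in $H_i$, and $y_i(0)^2\le G_i^2+H_i^2$ by (F2).

Let $E_\varrho$ denote expectation over $(G_i,H_i)$ with correlation $\varrho$, at fixed $g$. By Mehler's formula, the density of this law relative to the independent one is $1+\varrho G_iH_i$ plus a remainder of $L^2$ norm $\varrho^2/\sqrt{1-\varrho^2}$. Since $E_0y_i(0)=0$ and $\varrho\le1/2$,
$$E_\varrho\,y_i(0)\ge\varrho\,E_0[y_i(0)G_iH_i]-2\varrho^2.$$
By dominated convergence and Gaussian integration by parts in $H_i$,
$$E_0[y_i(0)G_iH_i]\to\psi_2(g)=2E\big[G_i\,\bar\Phi(2/|g+G_i|)\big].$$
This limit is positive, because $|g+h|>|g-h|$ for $h>0$.

Take $c$ so small that $\psi_2(G_0)>5c$ outside an event of probability $\varepsilon/16$. For large $\lambda_0$ and each $\lambda\ge\lambda_0$, outside an event of probability $\varepsilon/8$,
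$$E[y_i(c\varrho)\mid G_0]\ge5c\varrho-2\varrho^2-c\varrho\ge2c\varrho.$$
Chebyshev's inequality adds an error of at most $K/(mc^2\varrho^2)=K/e_m$. This proves (10) again.

*Step 3: The biases accumulate in $x_*$.* Let $\lambda\ge\lambda_0$. Put $\Lambda=1$ in case (I) and $\Lambda=\lambda$ in case (II), and define $F$ by
$$Ft_0=\max\{M\Lambda,\sqrt{e_m}\}.$$
Let $w$ be the vector with coordinates $x_0=1$, $x_*=0$, $x_i=-1/\gamma$ and $y_i=\beta$. Then $|w|^2\le3m\lambda^2$, and every penalized form except $x_0$ vanishes at $w$. Consider the events

$$|w||G|<\frac{Mm\lambda}{|G_0|},\qquad t_0<\frac{Mm\lambda}{|\ell(G)|},\qquad|G_*|+\frac1{|G_*|}\le\frac M2.\tag{12}$$

They are invariant under $G\mapsto-G$, so conditioning on $G_0>0$ does not change their probabilities. We have $E(|G_0||G|)\le2\sqrt m$ and $t_0E|\ell(G)|\le2m+Ft_0\le3m+M\lambda$. By Markov's inequality, the first two events fail with probabilities at most $4/M$ and $3/M+1/m$. Take $M$ and $e_0$ large, depending only on $\varepsilon$. Since $m\ge e_m$, the events in (10) and (12) then hold together with probability at least $1-\varepsilon/2$. We work on their intersection.

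The optimality conditions express $G-T$ as a linear combination of the gradients of the penalized forms. If a form $u$ is repeated $N$ times, its total multiplier is at most $N\lambda/|u(G)|$ in absolute value. If $u(T)\ne0$, the multiplier attains this bound and has the sign of $u(T)$.

Taking the inner product with $w$ shows that the multiplier of $x_0$ is $w'(G-T)$. Comparison with the origin gives $|G-T|\le|G|$. The first event in (12) therefore forces $x_0=0$ at $T$.

Let $t$ be the multiplier of $\ell$. The optimality conditions for $(x_i,y_i)$ are now those of (9), so $y_i=y_i(t)$. The condition for $x_*$ and the third event in (12) give $x_*\ge Ft-M\Lambda/2$. There are two cases.

- If $t>t_0$, then $x_*\ge Ft_0/2\ge e_m/(2Ft_0)$.
- If $t\le t_0$, the second event in (12) shows that $t$ is below its upper bound. Hence $\ell(T)\le0$, and $Fx_*\ge\sum_iy_i(t)\ge\sum_iy_i(t_0)\ge mb$. So $x_*\ge e_m/(Ft_0)$.

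In both cases,

$$x_*\ge\tfrac12\min\big\{\sqrt{e_m},\ e_m/(M\Lambda)\big\}.\tag{13}$$

*Step 4: Conclusion.* The design uses at most $(2M+3)m$ forms, so take $m=\lfloor k/(2M+3)\rfloor$. For $\lambda\ge\lambda_0$, use Setting 1 if $\lambda^{-1/2}\ge\kappa^2$ and Setting 2 otherwise. When $\mathcal E$ is large, $e_m$ is at least a constant times $\mathcal E$, with the constant depending only on $\varepsilon$. Then (13) gives both claimed orders.

For $\lambda<\lambda_0$, repeat every form $j=\lceil\lambda_0/\lambda\rceil$ times. This replaces $\lambda$ by $j\lambda\in[\lambda_0,2\lambda_0]$ and $k$ by $\lfloor k/j\rfloor\ge\mathcal E/(2\lambda_0)-1$. Setting 1 then gives the order $\sqrt{\mathcal E}$ in both cases.

Finally, give each penalized form other than $x_*$ its own new coordinate, with independent standard normal noise, and add $h$ times that coordinate to the form. These forms and $x_*$ are now linearly independent. As $h\to0$, the coordinate $x_*$ of the minimizer converges almost surely to its former value. For small $h$, half of the bound (13) therefore holds for $|x_*|$ with probability at least $1-\varepsilon$. Add independent penalized coordinates until there are exactly $k$ forms. The standardization above turns this into a model of the required kind, in which $U_{\lambda,i}/s_i=x_*$. ∎

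**Proof of Corollaries 4.1 and 4.2.** Theorem 3.1(I) bounds both quantile ratios by a constant times $1+\sqrt{\mathcal E}$. Theorem 3.1(II), Markov's inequality and the normality of $U_{0,i}$ bound the inactive ratio by a constant times $(1+\mathcal E)/\lambda$. For $\lambda\ge1$ these bounds combine as stated. For $\lambda<1$ the first suffices, since $\sqrt{\mathcal E}\le1+\mathcal E/\lambda$.

For large $\mathcal E$, the lower bounds follow from Theorem 3.2 with $\varepsilon<1-\alpha$. For bounded $\mathcal E$ we only need $R_{\rm act}\ge1$. This follows from the model $C=I$, $\Omega=\sigma^2I$, which also gives $\alpha_{\rm act}\ge\alpha$.

In Corollary 4.2, the limits equal to one follow from Theorem 3.2. If $\mathcal E\to0$, apply Theorem 3.1(I) with $r=\mathcal E^{1/3}$ and $t+r=\Phi^{-1}(1-\alpha/2)$. If $\mathcal E/\lambda\to0$, then $\lambda\to\infty$, and Theorem 3.1(II) shows that $U_{\lambda,i}/s_i\to0$ in probability, uniformly over the class. ∎

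**Proof of Theorem 5.1.** Put $h_j(u)=u_0+u_*/\sqrt m$ for $j\le m$ and $h_j(u)=\omega u_0$ for $j>m$. Then
$$u'Cu=u_0^2+u_*^2+\sum_{j=1}^{2m}\big(u_j+h_j(u)\big)^2.$$
Hence $G_0=U_{0,0}$, $G_*=U_{0,*}$ and $N_j=-U_{0,j}-h_j(U_0)$ are independent standard normal variables. Condition on $G_0=g$ and on $G_*$. By symmetry we may assume $g>0$.

Let $\rho(z,w)=\min_y\{\frac12(z-y)^2+w|y|\}$, which lies between $0$ and $z^2/2$. Complete the square in (3), halve the criterion, and minimize over $u_1,\dots,u_{2m}$. The $j$-th term becomes
$$\rho\big(N_j+h_j(u),\ \lambda/|N_j+h_j(U_0)|\big).$$
Divide by $m$ and put $(s,t)=(u_0,u_*/\sqrt m)$. By Chebyshev's inequality and dominated convergence, the resulting convex criterion converges pointwise in probability to
$$\tfrac12t^2+\Psi(s+t,g)+\Psi(\omega s,\omega g),\qquad\Psi(s,c)=E\rho\big(N_1+s,\lambda/|N_1+c|\big).$$
With $b=c-s$, the derivative $\mu=\partial_s\Psi$ is
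$$\mu(s,c)=\int q_b(z)\phi(z-c)\,dz,\qquad q_b(z)=\mathrm{sign}(z-b)\min\{|z-b|,\lambda/|z|\}.$$
It is continuous and strictly increasing in $s$. For $c>0$, pairing $z=c\pm y$ shows that $\mu(0,c)<0$, and pairing $\pm z$ shows that $\mu(c,c)>0$. So $\mu(\cdot,c)$ has a unique zero $f(c)\in(0,c)$.

The limiting criterion is therefore strictly convex and coercive. Pointwise convergence in probability of convex functions is locally uniform (Pollard, 1991), so the minimizers converge. Let $B$ be the limit of $t$. By the first-order conditions, $B=0$ implies $f(\omega g)=\omega f(g)$. It remains to show that this equation holds only on a null set.

For fixed $b$, the function
$$e^{c^2/2-cb}\mu(c-b,c)=\int q_b(z)e^{c(z-b)}\phi(z)\,dz$$
is strictly increasing in $c$, because $q_b(z)$ has the sign of $z-b$. It follows that $c-f(c)$ is strictly increasing.

Define $\tilde\mu$ like $\mu$, but with the integrand $q_b(z)$ replaced by $z-b$ between the two roots of $z(z-b)=\lambda$, and by $\lambda/z$ outside. These roots are simple and have opposite signs, so $\tilde\mu$ is real analytic on $\mathbb R^2$, and $\partial_s\tilde\mu>0$. For $0\le b\le2\sqrt\lambda$ we have $\tilde\mu=\mu$. For $b>2\sqrt\lambda$, the integrands differ only between the two simple roots of $z(z-b)=-\lambda$, which lie in $(0,b)$. In that region $\tilde\mu\le\mu$, and $\mu$ is analytic with $\partial_s\mu>0$.

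Consequently, $\tilde\mu(\cdot,c)$ has a unique zero $\tilde f(c)\in[f(c),c)$, and $\tilde f$ is analytic on $(0,\infty)$. For fixed $\vartheta\in(0,1)$ and large $c$,
$$\tilde\mu(\vartheta c,c)\ge\frac\lambda{c+1}P(|N_1|\le1)-E(N_1+\vartheta c)_->0.$$
Thus $0<f(c)\le\tilde f(c)=o(c)$. Since $c-f(c)$ increases from $0$ to $\infty$, there is $c_*$ such that $f=\tilde f$ on $(0,c_*)$ and $f$ is analytic on $(c_*,\infty)$.

Suppose that $f(\omega c)=\omega f(c)$ on a set of positive measure. This set has positive measure in one of the intervals $(0,c_*/\omega)$, $(c_*/\omega,c_*)$ and $(c_*,\infty)$. By analytic continuation, the corresponding identity among
$$\tilde f(\omega c)=\omega\tilde f(c),\qquad f(\omega c)=\omega\tilde f(c),\qquad f(\omega c)=\omega f(c)$$
holds for all large $c$. In each case, one of the functions $F\in\{f,\tilde f\}$ satisfies $F(\omega c)\ge\omega F(c)>0$ for all large $c$. This contradicts $F(c)=o(c)$. Hence $P(B=0)=0$. ∎
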